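# Scaling matrices for Fletcher's penalty function and a characterization of symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estrin, Friedlander, Orban and Saunders extend Fletcher's smooth exact penalty function to problems with bounds by means of a scaling matrix. The matrix is continuously differentiable, concave and positive definite inside the box, and it annihilates the normals. We show that a proper convex cone has such a matrix if and only if it is symmetric, and that a line-free polyhedron with interior has one if and only if it is simple. We also characterize the closed convex sets with interior that have a $C^\infty$ scaling matrix, not necessarily concave, that degenerates only along the normals and only to first order. They are the sets locally diffeomorphic to a symmetric cone times a Euclidean space. The sets with an affine scaling matrix are, up to lines, paraboloids built from representations of Euclidean Jordan algebras. This determines all state spaces of affine diffusions whose covariance is nonsingular at one state. For linear programs over symmetric cones that have a KKT point, one correction term makes the penalty function convex and globally exact, and we find the exact threshold for the penalty parameter.

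## 1. Introduction

Our subject is the use of a smooth exact penalty function for problems

$$
\begin{aligned}
\underset{x\in\mathbb R^n}{\text{minimize}}\quad & f(x)\\
\text{subject to}\quad & c(x)=0 &&:\ y\\
& x\in\Omega &&:\ z,
\end{aligned}
\tag{NP}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth, $y$ and $z$ are multipliers, and $\Omega$ is a closed convex set with nonempty interior that is kept explicit.

When $\Omega$ is a box, Estrin et al. (2019b) eliminate $c(x)=0$ with the function of Fletcher (1970), which is the Lagrangian evaluated at a least-squares multiplier estimate. They weight the least-squares residual by a diagonal matrix $Q(x)$ whose entries are smooth concave functions that vanish at the bounds. The multiplier $z$ then drops out of the estimate, and one linear system replaces an inequality-constrained subproblem. They propose the study of other matrices $Q(x)$ as future work.

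We ask which sets have such a matrix, and what form it must take. The requirements make sense for any $\Omega$. The matrix should be $C^1$ up to the boundary, positive definite in the interior and concave, and it should annihilate the normals. These conditions mention no symmetry group, no self-duality and no algebraic structure. On a proper cone they force all three. Our results are as follows.

- A proper cone has such a matrix if and only if it is symmetric. A line-free polyhedron has one if and only if it is simple (Theorem 9). Thus the construction extends to second-order and semidefinite cones, but not to the exponential cone or to nonsymmetric homogeneous cones.
- Weaken concavity to a local bound $Q(x)\succeq\kappa\operatorname{dist}(x,\partial\Omega)I$, and require that $Q$ be $C^\infty$ with null space equal to the span of the normals. Such a matrix exists if and only if $\Omega$ is locally diffeomorphic to a symmetric cone times a Euclidean space (Theorem 9).
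- We classify the sets on which $Q$ can be affine (Theorem 8). This also classifies the state spaces of affine diffusions whose covariance is nonsingular at one state (Corollary 12).
- For a linear program over a symmetric cone that has a KKT point, a corrected penalty function is convex, and it is globally exact above an explicit threshold that cannot be lowered (Theorem 10).

### Paper outline

Section 2 defines the penalty function and the scaling matrices, and section 3 reviews earlier work. Section 4 relates the conditions on $Q$ to exactness and convexity. The classification is proved in section 5 for affine matrices and in section 6 for smooth ones. Sections 7 and 8 treat linear conic programs and diffusions. Section 9 discusses limitations and open questions.

## 2. The penalty function on a convex set

We make two assumptions throughout:

- (A1) $f$ and $c$ are $C^2$.
- (A2) $\Omega$ is closed and convex and has nonempty interior.

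With $g:=\nabla f$ and the $n$-by-$m$ matrix $A:=\nabla c$, the penalty function of Estrin et al. (2019b) is

$$
\phi_\sigma(x):=f(x)-c(x)^Ty_\sigma(x),\qquad
y_\sigma(x):=\arg\min_y\ \tfrac12\|A(x)y-g(x)\|_{Q(x)}^2+\sigma c(x)^Ty,
\tag{2.1}
$$

where $\sigma>0$ and $\|\xi\|_Q^2:=\xi^TQ\xi$. It is to be minimized over $\Omega$. Wherever $G:=A^TQA$ is positive definite, we have $y_\sigma=G^{-1}(A^TQg-\sigma c)$ and

$$
\phi_\sigma=f-g^TQAG^{-1}c+\sigma\,c^TG^{-1}c .
\tag{2.2}
$$

### 2.1. The scaling matrix

The cone of inward normals at $x\in\Omega$ is

$$
N(x):=\{\nu\mid \nu^T(x'-x)\ge0\ \text{ for all }x'\in\Omega\}.
$$

**Definition 1 (Scaling).** A *scaling* on $\Omega$ is a $C^1$ map $Q$ from a neighborhood of $\Omega$ to the symmetric $n$-by-$n$ matrices such that

$$
Q(x)\succ0\quad\text{for }x\in\operatorname{int}\Omega,
\tag{2.3a}
$$

$$
Q(x)\nu=0\quad\text{for }x\in\Omega,\ \nu\in N(x).
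\tag{2.3b}
$$

A scaling is

- *concave* if $\xi^TQ(x)\xi$ is concave on $\Omega$ for every $\xi$;
- *regular* if each boundary point has a neighborhood in $\Omega$ on which $Q(x)\succeq\kappa\operatorname{dist}(x,\partial\Omega)I$ for some $\kappa>0$;
- *faithful* if $\operatorname{Null}Q(x)=\operatorname{span}N(x)$ for all $x\in\Omega$.

The matrix of Estrin et al. (2019b) is a faithful concave scaling on a box. For a faithful scaling, $G(x)$ is nonsingular exactly when $A(x)$ has full column rank and its range meets $\operatorname{span}N(x)$ only at $0$. On a box this is LICQ.

Every concave scaling is regular. Indeed, fix $x_0\in\operatorname{int}\Omega$, let $x\in\Omega\setminus\{x_0\}$, and put $\delta=\operatorname{dist}(x,\partial\Omega)$. The point $x'=x+\delta(x-x_0)/\|x-x_0\|$ lies in $\Omega$, and concavity on $[x_0,x']$ gives

$$
Q(x)\succeq\frac{\delta}{\delta+\|x-x_0\|}\,Q(x_0).
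$$

We regard $Q(x)$ as a quadratic form on gradients. A change of variables with Jacobian $T$ therefore replaces $Q$ by $TQT^T$ and a normal $\nu$ by $T^{-T}\nu$. Affine changes of variables preserve every property in Definition 1.

### 2.2. Notation

A cone is *proper* if it is closed, convex and pointed and has nonempty interior. The dual of a cone $K$ is $K^*$.

A *Euclidean Jordan algebra* is a Euclidean space with a commutative bilinear product $\circ$ and a unit $e$, such that each operator $L(x):y\mapsto x\circ y$ is symmetric and

$$
x\circ(x^2\circ y)=x^2\circ(x\circ y).
$$

A cone is *symmetric* if, in suitable linear coordinates, it is the cone of squares $K$ of such an algebra. By the Koecher–Vinberg theorem, these are the homogeneous self-dual cones. We allow dimension zero.

We use the following facts from Faraut and Korányi (1994, Chapters III and IV).

- $K=K^*$ and $\operatorname{int}K=\{x\mid L(x)\succ0\}$.
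- Each $x$ has a spectral decomposition $\sum_i\lambda_ie_i$ into orthogonal primitive idempotents with sum $e$, and $x\in K$ if and only if every $\lambda_i\ge0$. We write $\lambda_{\max}(x)=\max_i\lambda_i$.
- The algebra is the direct sum of the corresponding Peirce spaces $V_{ij}$, and $L(x)$ acts on $V_{ij}$ as multiplication by $(\lambda_i+\lambda_j)/2$. For any index set $J$, the sum $\bigoplus_{i,j\in J}V_{ij}$ is a subalgebra with a unit.

For $x\in K$, it follows that $\operatorname{Null}L(x)$ is a subalgebra spanned by its squares. These squares form $N(x)$, because $x^Tw^2=w^TL(x)w$. Hence **$L$ is a faithful linear scaling on $K$**. On the orthant it is $\operatorname{diag}(x)$, and on the semidefinite cone it is $z\mapsto\frac12(xz+zx)$.

## 3. Related work on scaling matrices and symmetric cones

The penalty function (2.1) builds on the equality-constrained method of Estrin et al. (2019a). The closest later work is that of Xiao et al. (2025). They treat (NP) on general convex sets with a different exact penalty function, built from a "projective mapping" that plays the role of $Q$, and they construct such mappings for many sets. Our question is which sets can have one that is concave or regular. Differentiable exact penalty functions and exact augmented Lagrangians for particular cones are given by Fukuda et al. (2012) and Fukuda and Lourenço (2018).

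In interior-point theory, the cones with a self-scaled barrier are exactly the symmetric cones (Nesterov and Todd, 1997; Güler, 1996; Hauser and Güler, 2002). Theorem 9 is a counterpart for Fletcher's penalty function. The link between bilinear complementarity conditions and automorphisms of a cone is studied by Gowda and Tao (2014).

Our proofs use several classical ideas. Lemma 2 is a case of Nagumo's invariance theorem. Section 5 uses the universal barrier (Nesterov and Nemirovskii, 1994; Güler, 1996). The last step of Theorem 7 comes from the proof of the Koecher–Vinberg theorem, and Theorem 7 itself is close to the characterizations of symmetric tube domains by quadratic vector fields (Kaup et al., 1970; Satake, 1980). The sets in Theorem 8 are known: they are among the real Siegel domains of Vinberg (1963). Our contribution is that no other set has an affine scaling. The linearization in section 6 is the argument for Euler-like vector fields of Bursztyn et al. (2019).

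Affine processes have been characterized on prescribed state spaces: on $\mathbb R_+^r\times\mathbb R^k$ by Duffie et al. (2003), and on irreducible symmetric cones by Cuchiero et al. (2016). Spreij and Veerman (2012) treat affine diffusions on polyhedral and quadratic sets. Bakry et al. (2021) study the same boundary condition for quadratic covariances on bounded planar domains. We know of no earlier classification for affine diffusions that makes no assumption on the shape of the state space.

## 4. Properties of the penalty function

Condition (2.3b) makes every vector field $Q(x)\xi(x)$ tangent to $\partial\Omega$. We use the following consequence repeatedly.

**Lemma 2.** *Let $Z$ be a $C^1$ vector field on an open set $O$, with $\nu^TZ(x)=0$ for all $x\in\Omega\cap O$ and $\nu\in N(x)$. A trajectory of $Z$ that meets $\Omega$ lies entirely in $\Omega$.*

*Proof.* The set of times at which $x(t)\in\Omega$ is closed. Near such a time, let $p(t)$ be the projection of $x(t)$ onto $\Omega$, and let $\delta=\frac12\|x-p\|^2$. Because $p-x\in N(p)$,

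$$
|\dot\delta|=|(x-p)^TZ(x)|=|(x-p)^T(Z(x)-Z(p))|\le C\delta .
$$

By Gronwall's inequality, the set of times is also open. ∎

The next two propositions explain Definition 1. The first is a version of the local exactness results of Estrin et al. (2019b) and Xiao et al. (2025).

**Proposition 3 (Local exactness).** *Let $Q$ be a scaling, and let $x^\star$ be a local minimizer of (NP) with $G(x^\star)$ nonsingular. For all large $\sigma$, the point $x^\star$ is a local minimizer of $\phi_\sigma$ on $\Omega$.*

*Proof.* Take $x\in\Omega$ near $x^\star$ and put $\bar c=c(x)$. Follow the field $-QAG^{-1}\bar c$ from $x$ for unit time, reaching a point $\hat x$. Along the trajectory $\dot c=-\bar c$, so $c(\hat x)=0$, and $\hat x\in\Omega$ by Lemma 2.

The field and its Lipschitz constant are $O(\|\bar c\|)$. Hence $\hat x=x-(QAG^{-1})(x)\bar c+O(\|\bar c\|^2)$. By (2.2), there are constants $\kappa,C>0$ with

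$$
\phi_\sigma(x)\ge f(\hat x)+(\kappa\sigma-C)\|\bar c\|^2 .
$$

For $\sigma\ge C/\kappa$, this is at least $f(x^\star)=\phi_\sigma(x^\star)$. ∎

**Proposition 4 (Convexity).** *A scaling is concave if and only if the penalty term $c^TG^{-1}c$ in (2.2) is convex on $\operatorname{int}\Omega$ for every affine $c$ whose matrix $A$ has full column rank.*

*Proof.* If $Q$ is concave, then $c^TG^{-1}c=\sup_y\{2c^Ty-\|Ay\|_Q^2\}$ is a supremum of convex functions.

Suppose instead that $q(x)=\xi^TQ(x)\xi$ is not concave. By continuity, there is a segment $[x_0,x_1]\subset\operatorname{int}\Omega$ with $\xi^T(x_1-x_0)\ne0$ on which $q$ somewhere falls below its chord $\ell$. After shortening the segment if necessary, $\ell$ is not constant. Then $\ell(x)=\alpha(\xi^Tx-d)$ on the segment, for some $d$ and $\alpha\ne0$.

For $c(x)=\xi^Tx-d$, the penalty term on the segment is $\ell^2/(\alpha^2q)$. It agrees with the affine function $\ell/\alpha^2$ at both ends and exceeds it somewhere between them, so it is not convex. ∎

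## 5. Affine scaling matrices

### 5.1. An identity for the universal barrier

In this subsection $\Omega$ contains no line. Its recession cone $K$ is then pointed, so $K^*$ has nonempty interior. For $x\in\operatorname{int}\Omega$, define

$$
\mu(\zeta):=\inf_{x'\in\Omega}\zeta^Tx',\qquad
F(x):=\log\int_{\mathbb R^n}\exp\big(\mu(\zeta)-\zeta^Tx\big)\,d\zeta,\qquad
x^\sharp:=-\nabla F(x).
$$

The following properties of $F$ are standard.

**Lemma 5.** *The function $F$ is $C^\infty$ on $\operatorname{int}\Omega$, and $\nabla^2F\succ0$. For each $\xi\in\operatorname{int}K^*$, the function $F(x)+\xi^Tx$ tends to $+\infty$ at $\partial\Omega$ and at infinity. The map $x\mapsto x^\sharp$ takes $\operatorname{int}\Omega$ onto $\operatorname{int}K^*$. If $x\mapsto Tx+a$ maps $\Omega$ onto itself, then*

$$
F(Tx+a)=F(x)-\log|\det T| .
\tag{5.1}
$$

*Proof.* The concave function $\mu$ is finite on a convex cone whose closure is $K^*$ (Rockafellar, 1970, Corollary 14.2.1). Also $\mu(\zeta)-\zeta^Tx\le-\operatorname{dist}(x,\partial\Omega)\|\zeta\|$. Thus $F$ is finite and smooth, and $x^\sharp$ and $\nabla^2F(x)$ are the mean and covariance of a probability density on $K^*$. This gives $x^\sharp\in\operatorname{int}K^*$ and $\nabla^2F\succ0$.

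Fix $\xi\in\operatorname{int}K^*$ and a ball around $\xi$ on which $\mu$ is bounded. Integration over this ball alone shows that $F(x)+\xi^Tx\to\infty$ as $\|x\|\to\infty$.

At a point $\bar x\in\partial\Omega$, the integrand is nondecreasing along any nonzero $\nu\in N(\bar x)$, because $\mu$ is superadditive. The integral is therefore infinite, and Fatou's lemma gives $F(x)\to\infty$ as $x\to\bar x$. So $F(x)+\xi^Tx$ has a minimizer, at which $x^\sharp=\xi$.

Finally, (5.1) follows from $\mu(\zeta)=\mu(T^T\zeta)+\zeta^Ta$ by substitution. ∎

Now let $Q(x)=Q_0+Q_1(x)$ be an affine scaling, with $Q_1$ linear. Define matrices $M(\xi)$ and a vector $b$ by

$$
M(\xi)h:=Q_1(h)\xi,\qquad b^T\xi:=\operatorname{tr}M(\xi).
$$

By Lemma 2, the flow of the affine field $x\mapsto Q(x)\xi$ consists of affine maps of $\Omega$ onto itself. Their linear parts are $\exp(tM(\xi))$.

**Lemma 6.** *For $x\in\operatorname{int}\Omega$,*

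$$
Q(x)x^\sharp=b,
\tag{5.2a}
$$

$$
M(x^\sharp)=Q(x)\nabla^2F(x).
\tag{5.2b}
$$

*For $\xi\in\operatorname{int}K^*$, the matrix $M(\xi)$ is diagonalizable with positive eigenvalues. Moreover, $b\in K$, and*

$$
b^T\nu>0\quad\text{for every }\bar x\in\Omega\text{ and every nonzero }\nu\in N(\bar x).
\tag{5.3}
$$

*Proof.* Proof of (5.2): Differentiating (5.1) along the flow of $Q(x)\xi$ gives $\nabla F(x)^TQ(x)\xi=-b^T\xi$ for all $\xi$. This is (5.2a). Its derivative in a direction $h$ is $Q_1(h)x^\sharp-Q(x)\nabla^2F(x)h=0$, which is (5.2b).

By Lemma 5 and (5.2b), $M(\xi)$ is a product of two positive definite matrices whenever $\xi\in\operatorname{int}K^*$. It is therefore diagonalizable with positive eigenvalues. By continuity, its eigenvalues are real and nonnegative for all $\xi\in K^*$. Hence $b^T\xi\ge0$ on $K^*$, so $b\in K$.

Proof of (5.3): We have $N(\bar x)\subset K^*$, so it suffices to show that the cone $\Phi=\{\nu\in N(\bar x)\mid b^T\nu=0\}$ is zero. Suppose it is not. For nonzero $\nu\in\Phi$, put $s(\nu)=M(\nu)^T\nu$. Because $Q(\bar x)\nu=0$,

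$$
s(\nu)^T(x-\bar x)=\nu^TQ(x)\nu .
$$

The right side is nonnegative on $\Omega$ and positive in its interior. Thus $s(\nu)$ is a nonzero element of $N(\bar x)$. Also $\bar x+b\in\Omega$ and $\nu\in N(\bar x+b)$, so the choice $x=\bar x+b$ gives $b^Ts(\nu)=0$. Hence $s$ maps $\Phi\setminus\{0\}$ into itself.

Fix $x_0\in\operatorname{int}\Omega$. After normalization, $s$ is a continuous self-map of the compact convex set $\{\nu\in\Phi\mid\nu^T(x_0-\bar x)=1\}$. Brouwer's theorem gives a nonzero $\nu\in\Phi$ with $M(\nu)^T\nu=\lambda\nu$ and $\lambda>0$. All eigenvalues of $M(\nu)$ are nonnegative, so $b^T\nu=\operatorname{tr}M(\nu)\ge\lambda>0$. This is a contradiction. ∎

### 5.2. Cones

**Theorem 7 (Affine scalings on cones).** *Let $Q$ be an affine scaling on a proper cone $K$. In suitable linear coordinates, $x\circ\xi:=Q(x)\xi$ is the product of a Euclidean Jordan algebra whose cone of squares is $K$. In particular, $K$ is symmetric and $Q=L$.*

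*Proof.* The cone $N(0)=K^*$ spans $\mathbb R^n$, so $Q(0)=0$ and $Q$ is linear. Let $\mathfrak g$ be the Lie algebra of the group of linear automorphisms of $K$. It contains $I$ and every $M(\xi)$.

*The unit.* By (5.3), $b\in\operatorname{int}K$. Under a linear change of coordinates, $F$ changes by a constant and, by (5.2a), $b$ transforms as a point. We may therefore assume that $\nabla^2F(b)=I$.

From $F(tx)=F(x)-n\log t$ we obtain $x^\sharp=\nabla^2F(x)x$, so $b^\sharp=b$. Then (5.2) at $x=b$ reads

$$
Q(b)b=b,\qquad M(b)=Q(b).
$$

Thus $D=M(b)-I$ is a symmetric element of $\mathfrak g$ with $Db=0$. The automorphisms $\exp(tD)$ fix $b$, so by (5.1) they preserve the quadratic form $\nabla^2F(b)=I$. Hence $D$ is also skew-symmetric, and $M(b)=Q(b)=I$.

*Symmetry.* Differentiating (5.2b) at $b$ in a direction $h$ gives

$$
-M(h)=Q(h)+\nabla^3F(b)[h].
\tag{5.4}
$$

So every $M(h)$ is symmetric. The trilinear form $\eta^TQ(x)\xi=\eta^TM(\xi)x$ is then symmetric in $(\eta,\xi)$ and in $(\eta,x)$, and hence in all three arguments. Therefore $M=Q$, and $\circ$ is commutative with unit $e=b$. Its multiplication operators $L(x)=Q(x)$ are symmetric and lie in $\mathfrak g$. By (5.4),

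$$
\nabla^3F(e)[x,x,x]=-2\,x^Tx^2 .
\tag{5.5}
$$

*The Jordan identity.* The commutator $D=L(y)L(z)-L(z)L(y)$ lies in $\mathfrak g$, is skew-symmetric, and satisfies $De=0$. Thus $\exp(tD)$ fixes $e$ and preserves $F$, so it preserves the cubic form (5.5). Differentiating at $t=0$ gives

$$
0=(x^2)^TDx=z^T\big(x\circ(x^2\circ y)-x^2\circ(x\circ y)\big)
$$

for all $x,y,z$. This is the Jordan identity.

*The cone.* By (2.3), $L$ is positive definite on $\operatorname{int}K$ and singular on $\partial K$. So $\operatorname{int}K$ is open and closed in the convex set $\{x\mid L(x)\succ0\}$, and the two sets coincide. The latter is the interior of the cone of squares. ∎

### 5.3. General convex sets

Let $V$ be a Euclidean Jordan algebra with cone of squares $K$. A *representation* of $V$ is a linear map $\rho$ from $V$ to the symmetric $p$-by-$p$ matrices with $\rho(w^2)=\rho(w)^2$ and $\rho(e)=I$. We allow $p=0$. Define $B:\mathbb R^p\times\mathbb R^p\to V$ by $w^TB(u,\eta)=\eta^T\rho(w)u$, and set

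$$
\mathcal P(V,\rho):=\{(v,u)\in V\times\mathbb R^p\mid v-B(u,u)\in K\},
\tag{5.6}
$$

$$
\|(w,\eta)\|^2_{Q(v,u)}:=v^Tw^2+\eta^T\rho(w)u+\tfrac14\|\eta\|^2 .
\tag{5.7}
$$

Examples of (5.6) are the symmetric cones, the paraboloid $v\ge\|u\|^2$, and the matrix paraboloid $v\succeq uu^T$ with $u$ rectangular.

**Theorem 8 (Classification of affine scalings).** *A closed convex set $\Omega$ with nonempty interior has an affine scaling if and only if it is affinely isomorphic to $\mathcal P(V,\rho)\times\mathbb R^k$ for some $V$, $\rho$ and $k\ge0$. If $\Omega$ contains no line, the isomorphism can be chosen to carry any given affine scaling to (5.7).*

*Proof.* *Sufficiency.* We have $(w^2)^TB(u,u)=\|\rho(w)u\|^2\ge0$ for all $w$. Hence $B(u,u)\in K$ for all $u$, and (5.6) is convex. The diffeomorphism $(v,u)\mapsto(\tilde v,u)$ with $\tilde v=v-B(u,u)$ carries (5.6) to $K\times\mathbb R^p$. Since (5.7) equals

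$$
\tilde v^Tw^2+\tfrac14\|\eta+2\rho(w)u\|^2,
$$

the same map carries $Q$ to $\operatorname{blkdiag}(L(\tilde v),\frac14I)$. So (5.7) is a faithful scaling. On the factor $\mathbb R^k$ we use the identity matrix.

*Removing lines.* For necessity, write $\Omega=\Omega_0\times\mathbb R^k$ with $\Omega_0$ line-free. An affine function that is nonnegative on a line is constant on it. So $Q$ does not depend on the last $k$ variables, and its leading block is an affine scaling on $\Omega_0$. We may thus assume that $\Omega$ is line-free and $n\ge1$. Let $K$ be its recession cone and let $V=\operatorname{span}K$. Because $M(0)=0$, Lemma 6 gives $0\notin\operatorname{int}K^*$, so $V\ne\{0\}$.

*The recession cone is symmetric.* The maps $\exp(tM(\xi))$ preserve $K$, so $M(\xi)V\subset V$. Thus, for $h\in V$, the matrix $Q_1(h)$ has its range in $V$ and may be viewed as a symmetric operator on $V$. We check that this defines a scaling on $K\subset V$.

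For $h\in K$, we have $Q_1(h)=\lim_{t\to\infty}Q(x+th)/t\succeq0$. If $\nu\in K^*$ and $\nu^Th=0$, the function $\nu^T\exp(tM(\xi))h$ has a minimum at $t=0$. Hence $\nu^TQ_1(h)\xi=0$ for all $\xi$, which gives (2.3b).

Now suppose that $\nu\in V$ and $\nu^TQ_1(h)\nu=0$ for some $h$ in the relative interior of $K$. The linear function $h'\mapsto\nu^TQ_1(h')\nu$ is nonnegative on $K$, so it vanishes on $K$. Therefore $Q_1(h')\nu=0$ on $K$, and hence on $V$. This says that $\nu$ is orthogonal to $M(\xi)V$ for every $\xi$. For $\xi\in\operatorname{int}K^*$, Lemma 6 gives $M(\xi)V=V$, so $\nu=0$. This proves (2.3a).

By Theorem 7, in suitable coordinates $V$ is a Euclidean Jordan algebra with cone of squares $K$, and $Q_1(h)=L(h)$ on $V$ for $h\in V$.

*A dilation.* Choose $\xi$ with $\xi^Th=e^Th$ for all $h\in V$. Then $\xi\in\operatorname{int}K^*$. The matrix $M=M(\xi)$ is the identity on $V$, and it is diagonalizable with positive eigenvalues. The field $Q(x)\xi$ has a unique zero. This zero is the backward limit of every trajectory, so it lies in $\Omega$. We move it to the origin. Then $\exp(tM)\Omega=\Omega$ for all $t$.

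Let $\lambda$ be the largest eigenvalue of $M$, with spectral projector $\Pi$. For $x\in\Omega$,

$$
\Pi x=\lim_{t\to\infty}\exp(-\lambda t)\exp(tM)x\in K .
$$

Since $\Omega$ has interior, the range of $\Pi$ lies in $V$. Therefore $\lambda=1$ and the range equals $V$. Put $U=\operatorname{Null}\Pi$ and use coordinates $x=(v,u)\in V\times U$. We have shown that

$$
K\times\{0\}\subset\Omega\subset K\times U .
\tag{5.8}
$$

The projection of $\Omega$ onto $U$ has $0$ in its interior. Otherwise there would be a nonzero normal $(0,\eta)$ at the origin, which contradicts (5.3) because $b\in V$. The projection is invariant under $\exp(tM|_U)$, and $M|_U$ has positive eigenvalues. So the projection is all of $U$.

*The blocks of $Q$.* The blocks $Q_{vu}$ and $Q_{uu}$ do not depend on $v$. The affine block $Q_{uu}$ is then positive semidefinite for every $u\in U$, so it is constant. It is positive definite by (2.3a), and we choose coordinates on $U$ in which it equals $\frac14I$.

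By (5.8), $(w,0)\in N(0)$ for every $w\in K$. So $Q_{vv}$ and $Q_{vu}$ vanish at the origin, and

$$
Q_{vv}=L(v)+C(u),\qquad Q_{vu}\eta=\tfrac12B(u,\eta),
$$

where $C$ is linear and $B$ is bilinear.

*The shape of $\Omega$.* The field $Q(x)(0,4\eta)$ equals $(2B(u,\eta),\eta)$. Its time-one map is

$$
(v,u)\mapsto\big(v+2B(u,\eta)+B(\eta,\eta),\ u+\eta\big).
\tag{5.9}
$$

This map preserves $\Omega$, and the fiber of $\Omega$ over $u=0$ is $K$ by (5.8). Hence

$$
\Omega=\{(v,u)\mid v-B(u,u)\in K\}.
$$

The map (5.9) must take the apex of the fiber over $u$ to the apex of the fiber over $u+\eta$. This gives $B(u,\eta)=B(\eta,u)$. We can thus define symmetric matrices $\rho(w)$ by $\eta^T\rho(w)u=w^TB(u,\eta)$.

*The representation.* The field $Q(x)(w,0)$ equals $(w\circ v+C(u)w,\ \frac12\rho(w)u)$. Follow it through the point $(B(u,u),u)$. The quantity $v-B(u,u)$ vanishes at time zero and stays in the pointed cone $K$ for positive and negative times. Its derivative at time zero therefore vanishes:

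$$
w\circ B(u,u)+C(u)w-B(u,\rho(w)u)=0 .
$$

The part that is linear in $u$ gives $C=0$. The inner product of the remaining terms with $w$ gives $u^T\rho(w^2)u=\|\rho(w)u\|^2$, so $\rho(w^2)=\rho(w)^2$.

In particular, $\rho(e)$ is a projector. If $\rho(e)u=0$, then $e^TB(u,u)=0$. Since $B(u,u)\in K$ by (5.8), this gives $B(u,u)=0$. Then $\Omega$ contains all points $(0,tu)$, so $u=0$. Hence $\rho(e)=I$, and $(\Omega,Q)$ has the form (5.6)–(5.7). ∎

## 6. Smooth scaling matrices

The derivative of a regular scaling at a boundary point yields a linear scaling on the pointed part of the tangent cone. Theorem 7 then supplies a Jordan unit, and the unit supplies a vector field that straightens $\Omega$.

**Theorem 9 (Sets with a regular scaling).** *Let $\Omega$ be closed and convex with nonempty interior.*

(a) *If $\Omega$ has a regular scaling, in particular a concave one, then every tangent cone of $\Omega$ is the product of a symmetric cone and a subspace.*

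(b) *The set $\Omega$ has a faithful regular $C^\infty$ scaling if and only if each of its points has a neighborhood on which a $C^\infty$ diffeomorphism identifies $\Omega$ with a relatively open subset of $K\times\mathbb R^k$, for some symmetric cone $K$ and some $k$.*

(c) *If $\Omega$ is a proper cone, it has a concave scaling if and only if it is symmetric. If $\Omega$ is a line-free polyhedron, it has a concave scaling if and only if it is simple, meaning that each vertex lies on exactly $n$ facets.*

*Proof.* Proof of (a): Move the given point to the origin. Use orthogonal coordinates $x=(v,u)$, where $v$ ranges over $\operatorname{span}N(0)$. The tangent cone is $\mathcal T=K\times\mathbb R^k$ with $K$ proper, and $Q_{vv}(0)$ and $Q_{vu}(0)$ vanish.

Let $\Lambda(h)$ be the derivative of $Q_{vv}$ at $0$ in the direction $h$. Because $Q_{vv}\succeq0$ on $\Omega$, we have $\Lambda\succeq0$ on $\mathcal T$. So $\Lambda$ vanishes on $\{0\}\times\mathbb R^k$, and we write it as $\Lambda(v)$.

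If $v\in\operatorname{int}K$, then $(t_0v,0)\in\operatorname{int}\Omega$ for some $t_0>0$. By convexity, the distance from $(tv,0)$ to $\partial\Omega$ is at least a positive multiple of $t$ for $0<t\le t_0$. Regularity gives $\Lambda(v)\succ0$.

For fixed $w$, the $C^1$ field $Q(x)(w,0)$ vanishes at the origin, and its flow preserves $\Omega$. The linearized flow therefore preserves $\mathcal T$. Its velocity at $(v,0)$ has first component $\Lambda(v)w$. If $v\in K$, $\nu\in K^*$ and $\nu^Tv=0$, it follows that $\nu^T\Lambda(v)w=0$. Thus $\Lambda$ is a linear scaling on $K$, and $K$ is symmetric by Theorem 7.

Proof of (b): Let $Q$ be faithful, regular and $C^\infty$, and keep the notation above. Theorem 7 provides a vector $e$ with $\Lambda(v)e=v$ for all $v$. Faithfulness makes $Q_{uu}(0)$ nonsingular. Near the origin, define

$$
\eta(x):=Q_{uu}(x)^{-1}\big(u-Q_{uv}(x)e\big),\qquad Z(x):=Q(x)\big(e,\eta(x)\big).
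$$

Both $\eta$ and $Q_{vu}$ are $O(\|x\|)$, so

$$
Z(x)=\big(Q_{vv}e+Q_{vu}\eta,\ u\big)=x+O(\|x\|^2).
$$

Consider the differential equation

$$
\dot h=\frac{Z(th)-th}{t^2}=\int_0^1(1-s)\,Z''(sth)[h,h]\,ds,\qquad 0\le t\le1 .
$$

Its right side is smooth, including at $t=0$, and vanishes at $h=0$. Hence $\Theta:h(0)\mapsto h(1)$ is a $C^\infty$ diffeomorphism between neighborhoods of the origin. We restrict it to a small open ball centered at $0$.

The curve $x(t)=th(t)$ satisfies $t\dot x=Z(x)$, so for $t>0$ it is a reparametrized trajectory of $Z$. By Lemma 2, it lies in $\Omega$ either for all $t\in(0,1]$ or for none.

If $h(1)\in\Omega$, then $h(0)=\lim_{t\downarrow0}x(t)/t\in\mathcal T$. Conversely, if $h(0)\in\operatorname{int}\mathcal T$, then $x(t)\in\Omega$ for small $t$, so $h(1)\in\Omega$. By continuity, this extends to $h(0)\in\mathcal T$. Thus $\Theta$ identifies $\mathcal T=K\times\mathbb R^k$ with $\Omega$ near the origin.

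For the converse, transport $\operatorname{blkdiag}(L(v),I)$ by each of the given diffeomorphisms. A diffeomorphism matches tangent cones, and hence normal cones. Locally it changes distances to the boundary by bounded factors. We therefore obtain a faithful regular $C^\infty$ scaling near each point of $\Omega$.

Combine these local scalings with a smooth partition of unity. At each $x\in\Omega$, all the matrices involved are positive semidefinite with null space $\operatorname{span}N(x)$, so the combination is faithful. Near each point some weight is bounded below, so the combination is regular.

Proof of (c): A proper cone is its own tangent cone at the origin. So (a) gives necessity for cones, and $Q=L$ gives sufficiency.

An irreducible symmetric cone other than a half-line has infinitely many extreme rays, so a polyhedral symmetric cone is simplicial. Applying (a) at the vertices gives necessity for polyhedra.

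Conversely, let a simple line-free polyhedron have facet inequalities $s_i(x)=a_i^Tx-d_i\ge0$. The $a_i$ span $\mathbb R^n$, and those active at any point are linearly independent. Define

$$
\xi^TQ(x)\xi:=\min\Big\{\sum_is_i(x)z_i^2\ \Big|\ \sum_iz_ia_i=\xi\Big\}.
$$

For $x$ in a neighborhood of $\Omega$, the objective is positive definite on $\{z\mid\sum_iz_ia_i=0\}$. The minimum is therefore a quadratic form in $\xi$ whose coefficients are smooth in $x$. It is concave in $x$, as a minimum of affine functions. For $x\in\Omega$ it is nonnegative, and it vanishes exactly when $\xi$ is a combination of the active $a_i$. So $Q$ is a faithful concave scaling. ∎

## 7. Linear programs over symmetric cones

Let $K$ be the cone of squares of a Euclidean Jordan algebra, take $Q=L$, and consider

$$
\underset{x}{\text{minimize}}\ \ g^Tx\quad\text{subject to}\quad c(x):=A^Tx-d=0,\quad x\in K .
\tag{LP}
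$$

Proposition 4 makes the last term of (2.2) convex, but it says nothing about the middle term. To obtain a convex function, we use the optimal value of the least-squares problem in (2.1):

$$
\psi_\sigma(x):=\sup_y\Big\{g^Tx-c(x)^Ty-\frac1{2\sigma}\|g-Ay\|_{Q(x)}^2\Big\}.
\tag{7.1}
$$

This is a supremum of affine functions of $x$, so it is closed and convex. Wherever $G(x)\succ0$, the maximizer is $y_\sigma(x)$ and $\psi_\sigma$ is analytic. With $g_\sigma:=g-Ay_\sigma$, we then have

$$
\psi_\sigma=\phi_\sigma-\frac1{2\sigma}\|g_\sigma\|_Q^2,\qquad
\nabla\psi_\sigma=g_\sigma-\frac1{2\sigma}\,g_\sigma\circ g_\sigma .
\tag{7.2}
$$

One linear solve thus gives both the value and the gradient. On the orthant, (7.1) is related to the dissipation functional of Bonifaci (2021).

Assume that (LP) has a KKT point $(x^\star,y^\star,z^\star)$, and put $f^\star=g^Tx^\star$. The optimal dual slacks form the nonempty closed set

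$$
\mathcal Z:=\{z\in K\cap(g+\operatorname{range}A)\mid z^Tx^\star=0\}.
$$

Since $\lambda_{\max}$ is coercive on $K$, we can define

$$
\sigma^*:=\tfrac12\min_{z\in\mathcal Z}\lambda_{\max}(z).
$$

**Theorem 10 (Global threshold).** *If (LP) has a KKT point, then $\psi_\sigma=f^\star$ at every solution, and for $\sigma>0$,*

$$
\inf_K\psi_\sigma=f^\star\iff\sigma\ge\sigma^*,
\tag{7.3a}
$$

$$
\sigma>\sigma^*\ \Longrightarrow\ \text{the minimizers of }\psi_\sigma\text{ on }K\text{ are exactly the solutions of (LP)}.
\tag{7.3b}
$$

*Proof.* Choose $z^\star=g-Ay^\star\in\mathcal Z$ with $\lambda_{\max}(z^\star)=2\sigma^*$. The solutions are the feasible points with $x^Tz^\star=0$. At such a point $c(x)=0$ and $Q(x)z^\star=0$, so (7.1) equals $f^\star$.

Substituting $z=g-Ay$ and $d=A^Tx^\star$ in (7.1) gives

$$
\psi_\sigma(x)=f^\star+\sup_{z\in g+\operatorname{range}A}\ \ell(x,z),\qquad
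\ell(x,z):=x^T\Big(z-\frac{z^2}{2\sigma}\Big)-z^Tx^\star .
$$

Because $2\sigma^*z^\star-(z^\star)^2\in K$, for every $x\in K$ we have

$$
\psi_\sigma(x)\ge f^\star+\ell(x,z^\star)\ge f^\star+\Big(1-\frac{\sigma^*}{\sigma}\Big)x^Tz^\star .
\tag{7.4}
$$

Proof of (7.3a): Sufficiency follows from (7.4). Conversely, suppose that $\psi_\sigma\ge f^\star$ on $K$. The function $\ell$ is continuous, affine in $x$ and concave in $z$, and the set $K_j=\{x\in K\mid\|x\|\le j\}$ is compact and convex. The minimax theorem (Sion, 1958) therefore gives $z_j\in g+\operatorname{range}A$ with $\ell(x,z_j)\ge-1/j$ on $K_j$.

Since $e^Tz^2=\|z\|^2$, the choice $x=e$ shows that the $z_j$ are bounded. A limit point $z$ satisfies $\ell(x,z)\ge0$ for all $x\in K$. Hence $z-z^2/(2\sigma)\in K$ and $z^Tx^\star\le0$. The eigenvalues of $z$ then lie in $[0,2\sigma]$. So $z\in\mathcal Z$ and $\sigma^*\le\sigma$.

Proof of (7.3b): Every solution is a minimizer by (7.3a). At any minimizer $x$, equality holds throughout (7.4). Hence $x^Tz^\star=0$, so $Q(x)z^\star=0$, and $y^\star$ attains the supremum in (7.1). Stationarity in $y$ gives $\sigma c(x)=A^TQ(x)z^\star=0$. Thus $x$ is a solution. ∎

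### 7.1. Low-rank factorization

Let $K$ be the cone of positive semidefinite $r$-by-$r$ matrices, and write $Ay=\sum_iy_iA_i$. Following Burer and Monteiro (2003), substitute $x=YY^T$ with $Y\in\mathbb R^{r\times p}$, and put $\Psi_\sigma(Y):=\psi_\sigma(YY^T)$.

Since $\|z\|_{Q(x)}^2=\|zY\|_F^2$, the vector $y_\sigma$ is Fletcher's unweighted multiplier estimate for the factorized problem, with parameter $4\sigma$. The function $\Psi_\sigma$ is analytic on the open set

$$
\mathcal U:=\{Y\mid A_1Y,\dots,A_mY\text{ are linearly independent}\}.
$$

**Corollary 11.** *Suppose that this semidefinite program has a KKT point and that $\sigma>\sigma^*$. Let $Y\in\mathcal U$ satisfy $\nabla\Psi_\sigma(Y)=0$ and $\nabla^2\Psi_\sigma(Y)\succeq0$. If $\operatorname{rank}Y<p$, then $YY^T$ solves (LP). If $p(p+2)>4m$, the rank condition holds automatically for all $g$ outside a null set that depends only on $A$, $\sigma$ and $p$.*

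*Proof.* Put $x=YY^T$ and $W=\nabla\psi_\sigma(x)$. Stationarity gives $WY=0$. If $Ya=0$ for a unit vector $a$, then for every $h$,

$$
(Y+tha^T)(Y+tha^T)^T=x+t^2hh^T .
$$

The second-order condition therefore gives $W\succeq0$. By convexity, $x$ minimizes $\psi_\sigma$ on $K$, and (7.3b) applies.

Suppose that $\operatorname{rank}Y=p$. By (7.2) and $WY=0$, the matrix $g_\sigma$ has eigenvalues $0$ and $2\sigma$ with multiplicities $p_0,p_1\ge0$ such that $p_0+p_1\ge p$. The symmetric matrices with these multiplicities form a manifold of codimension

$$
\tfrac12p_0(p_0+1)+\tfrac12p_1(p_1+1)\ge\tfrac14p(p+2).
$$

If this exceeds $m$, then $g=g_\sigma+Ay_\sigma$ lies in one of finitely many null sets. ∎

The two steps of this proof follow Journée et al. (2010) and Boumal et al. (2020). Convexity of (7.1) lets them apply to an exact penalty function with an explicit parameter, at any distance from the feasible set. By comparison, the analysis of Fletcher's function by Goyens et al. (2024) covers general equality constraints but works in a neighborhood of the feasible set.

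## 8. State spaces of affine diffusions

Let $\beta$ be an affine vector field on $\mathbb R^n$, and let $Q$ be an affine map to the symmetric matrices. We call a closed set $\Omega$ a *state space* for $(\beta,Q)$ if $Q\succeq0$ on $\Omega$ and, from every initial point in $\Omega$, the equation

$$
dx_t=\beta(x_t)\,dt+Q(x_t)^{1/2}\,dW_t
$$

has a weak solution that stays in $\Omega$ for all $t\ge0$. Here $W_t$ is a Brownian motion. In this section we do not assume (A2).

**Corollary 12.** *A closed set $\Omega\subset\mathbb R^n$ is a state space for some affine pair $(\beta,Q)$, with $Q$ positive definite at one point of $\Omega$, if and only if $\Omega$ is affinely isomorphic to some $\mathcal P(V,\rho)\times\mathbb R^k$ of dimension $n$.*

*Proof.* Write $\mathcal G\theta=\beta^T\nabla\theta+\frac12\operatorname{tr}(Q\nabla^2\theta)$.

*Necessity.* We use the standard maximum principle. If a $C^2$ function $\theta$ has a local minimum on $\Omega$ at $\bar x$, then Itô's formula, stopped on leaving a small ball, gives $\mathcal G\theta(\bar x)\ge0$. Normalize $\theta(\bar x)=0$. For each $\lambda>0$, the function $\theta-\lambda\theta^2$ also has a local minimum there, so

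$$
\mathcal G\theta(\bar x)\ge\lambda\|\nabla\theta(\bar x)\|^2_{Q(\bar x)} .
$$

Hence $Q(\bar x)\nabla\theta(\bar x)=0$.

The set $O=\{x\mid Q(x)\succ0\}$ is open and convex and meets $\Omega$. If $O\not\subset\Omega$, it contains a boundary point of $\Omega$. We can then choose $x'\notin\Omega$ with a nearest point $\bar x\in\Omega$ that lies in $O$. The function $\theta(x)=\|x-x'\|^2$ shows that $Q(\bar x)$ is singular, which is a contradiction.

Thus $O\subset\Omega\subset\{x\mid Q(x)\succeq0\}=\overline O$. So $\Omega$ is convex with interior $O$. Linear functions $\theta$ now give (2.3b), and Theorem 8 applies.

*Sufficiency.* An independent Brownian motion handles the factor $\mathbb R^k$. On the line-free set $\Omega=\mathcal P(V,\rho)$, take the scaling (5.7) and the constant drift $\beta=b/2$. By (5.2b),

$$
\mathcal GF(x)=-\tfrac12b^Tx^\sharp+\tfrac12\operatorname{tr}M(x^\sharp)=0 .
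$$

Lemma 5 gives a function $\theta=F+\xi^Tx$ that tends to infinity at $\partial\Omega$ and at infinity, and $\mathcal G\theta$ is constant. The coefficients are smooth in the interior. Stopping at the level sets of $\theta$ therefore shows that a solution started in the interior stays there for all time.

For an initial point on the boundary, take solutions whose interior initial points converge to it. The coefficients are continuous with linear growth, so their laws are tight. Any limit is a weak solution that stays in the closed set $\Omega$. ∎

## 9. Discussion and concluding remarks

Among proper cones, the construction of Estrin et al. (2019b) extends with its smoothness and concavity to exactly the symmetric ones. The choice of $Q$ is also limited. By the proof of Theorem 9(a), every concave scaling on such a cone has derivative $L$ at the apex, for a suitable Jordan structure. Concavity then gives $Q\preceq L$.

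Our results do not exclude other exact penalty functions on nonsymmetric cones, nor scalings that are not regular. They do show the cost of the latter. On a nonsymmetric proper cone, the derivative of any scaling at the apex is singular in every interior direction. For a $C^2$ scaling and $x$ in the interior, the smallest eigenvalue of $Q(tx)$ is therefore $O(t^2)$ as $t\downarrow0$. By Proposition 4, the penalty term also fails to be convex for some linear constraint.

Differentiability up to the boundary is essential to the classification. The matrix $\operatorname{dist}(x,\partial\Omega)I$ is concave and satisfies (2.3) on every $\Omega\ne\mathbb R^n$. Note also that Theorem 10 gives exactness without nondegeneracy, whereas we have shown smoothness of $\psi_\sigma$ only where $A^TQA$ is nonsingular.

Three questions remain open. We do not know whether every compact set that satisfies the condition in Theorem 9(b) has a faithful concave scaling. Bounded sets have no affine scaling, so the next class to classify is the quadratic one, which contains $(x-\ell)(u-x)$ on an interval. Finally, the numerical behavior of $\psi_\sigma$, whose gradient needs no second linear solve, has yet to be tested.
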